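# The Minimax Redundancy of Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

*We determine how much is lost, in code length or cumulative log loss, when $n$ parses from a probabilistic context-free grammar (PCFG) must be predicted without knowing its production probabilities. With $d$ free parameters, the classical answer would be $(d/2)\log n$. We prove that for every grammar, with proper production probabilities bounded away from zero, the minimax redundancy is $(d^*/2)\log n+m\log\log n+O(1)$, and we give formulas for the integers $d^*$ and $m$. The effective dimension $d^*$ lies between $d$ and $2^{d-1}$, attains both bounds, and is NP-hard to compute. For a connected nonlinear grammar with $d\ge3$, it equals $2d-2$. In that case we also find the constant term. The Jeffreys integral is replaced by the volume of the surface of critical PCFGs, and the least favorable priors concentrate on this surface.*

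## 1. Introduction

This article asks what it costs not to know the production probabilities of a PCFG. We begin with the question, the answers, and the earlier work closest to each.

### 1.1 The Cost of Unknown Production Probabilities

Suppose the rules of a grammar are known, and $n$ parses are drawn independently under unknown production probabilities $p$. A predictor, or a code, is a distribution $Q$ on $n$-tuples of parses. Its expected excess log loss is the Kullback-Leibler divergence $D(p^n\|Q)$. The **minimax redundancy** $\mathcal R_n$ is the smallest excess that can be guaranteed for all $p$ under consideration. It is also the supremum, over priors, of the mutual information between $p$ and the sample (Haussler 1997).

Chi (1999) showed that proper PCFG distributions are the Gibbs distributions whose features are rule frequencies, and that production probabilities are identifiable. They therefore form an exponential family whose dimension $d$ is the number of rules minus the number of nonterminals. For a smooth family with Fisher information $I$ on a regular compact parameter set,

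$$\mathcal R_n=\frac d2\log\frac n{2\pi e}+\log\int\sqrt{\det I}+o(1), \tag{1}$$

and Jeffreys' prior is asymptotically least favorable (Clarke and Barron 1994). The leading term goes back to Rissanen (1984). Formula (1) remains true on the whole multinomial simplex (Xie and Barron 1997), and its leading term holds for Markov sources (Davisson 1983).

For PCFGs, (1) covers compact sets on which the branching rate is less than one. However, the proper PCFGs extend up to the critical ones, whose branching rate is one and whose Fisher information is infinite. These lie inside the probability simplex, so keeping the probabilities away from zero does not remove them. Take the grammar

$$S\to SS,\qquad S\to a_1,\quad\ldots,\quad S\to a_d. \tag{2}$$

When $p(S\to SS)=1/2$, a sample of $n$ parses has about $n^2$ leaves. The other $d-1$ parameters can then be resolved to $1/n$ instead of $1/\sqrt n$. Near-critical PCFGs are thus easy to tell apart, but they occupy little volume. The redundancy depends on the balance between these two effects.

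To our knowledge, this minimax problem has not been posed before. Work on universal codes for trees (Zhang, Yang, and Kieffer 2014; Hucke and Lohrey 2017) bounds the redundancy per node of one large tree. Grünwald and Harremoës (2009) study when the redundancy of an exponential family is finite. Bottou and Viegas (2026) construct a particular adaptive predictor for PCFGs and announce an analysis of its divergence in terms of the number of productions.

### 1.2 The Effective Number of Parameters

Group the nonterminals into components of mutually reachable symbols, and let $d_C$ be the number of free parameters in component $C$. Call $C$ expansive if one of its rules produces two or more symbols of $C$. Proposition 1 states that

$$\mathcal R_n=\frac{d^*}2\log n+m\log\log n+O(1),$$

where

$$d^*=\max_U\ \sum_C\bigl(d_C-\mathbf 1_{C\in U}\bigr)\,2^{\ell_U(C)}. \tag{3}$$

Here $U$ ranges over sets of expansive components, and $\ell_U(C)$ is the largest number of members of $U$ on a chain of components from that of the start symbol to $C$, ends included. In words, making a component critical uses up one parameter and doubles the weight of the remaining parameters at or below it.

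Several related ideas are known. Exponents involving powers of two occur for decomposable critical branching processes (Foster and Ney 1976) and for algebraic generating functions (Banderier and Drmota 2015). Ploberger and Phillips (2003) found that integrated regressors in time series count twice in Rissanen's bound. Haussler and Opper (1997) relate the leading term of the redundancy to a metric dimension, which must then be computed for the family at hand. Expansions in $\log n$ and $\log\log n$ also occur for singular models (Watanabe 2009), where the coefficient of $\log n$ is at most $d/2$.

### 1.3 The Constant Term and Least Favorable Priors

Suppose the component of the start symbol is the only expansive one. This covers connected nonlinear grammars, with or without lexical categories added below them. For $d\ge3$ and $k=d-1$, Proposition 2 gives the counterpart of (1):

$$\mathcal R_n=\frac k2\log\frac{e^{\gamma}n^2}{\pi e}+\log V+\varepsilon_k+o(1).$$

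Here $\gamma$ is Euler's constant and $V$ is an explicit Riemannian volume of the set of critical PCFGs. The constant $\varepsilon_k$ depends only on $k$ and is $O(k^{1-k/2})$.

Chi (1999, Proposition 5) proved that relative frequency estimates are always subcritical. In contrast, a prior carried entirely by critical PCFGs is least favorable up to $\varepsilon_k$ (Corollary 4). Limit laws for estimators at a fixed critical process were obtained by Chi (2004). We need the likelihood throughout a window around criticality, and derive its limit directly.

### 1.4 Summary

All results concern fully observed parses and production probabilities bounded away from zero. Some restriction of this kind is necessary. The grammar $S\to aS$, $S\to a$ gives all geometric distributions, any number of which can be made almost mutually singular, so its unrestricted redundancy is infinite.

Section 2 fixes the notation. Section 3 estimates sample sizes uniformly up to criticality. Section 4 proves the general expansion, and Section 5 evaluates $d^*$. Section 6 finds the constant term.

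## 2. Notations and Definitions

**Definition 1**
A grammar $G$ has finite sets $N$ of nonterminals and $R$ of rules, and a start symbol $S$. Let $R_A$ be the set of rules with left side $A$, let $A(r)$ be the left side of $r$, and let $\#(B;r)$ be the number of instances of $B$ on its right side. A **sample** $\omega$ is an $n$-tuple of finite parses. We write $f_r$ and $f_A$ for the numbers of occurrences of $r$ and $A$ in $\omega$. Every node is a root or a child, so

$$f_B=n\mathbf 1_{B=S}+\sum_r f_r\,\#(B;r). \tag{4}$$

**Definition 2**
Let $\Delta$ be the set of systems $p=(p_r)$ with all $p_r>0$ and $\sum_{r\in R_A}p_r=1$ for each $A$. It has dimension $d=|R|-|N|$. Put $p(\omega)=\prod_r p_r^{f_r}$, and denote this measure on samples by $p^n$. Its mass is at most one, and $p$ is **proper** if the mass is one. The relative frequency estimate is $\hat p_r=f_r/f_{A(r)}$. When $f_A=0$, we take $\hat p$ uniform on $R_A$.

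**Definition 3**
A **component** is a class of mutually reachable nonterminals, each symbol being reachable from itself. The component of $S$ is $C_0$. For a component $C$, put

$$R_C=\bigcup_{A\in C}R_A,\qquad d_C=|R_C|-|C|,\qquad f_C=\sum_{A\in C}f_A,$$

and let $p_C$ be the restriction of $p$ to $R_C$. Write $C'\to C$ if $C'\neq C$ and a rule of $R_{C'}$ produces a symbol of $C$. The component $C$ is **expansive** if the right side of some rule of $R_C$ contains at least two instances of symbols of $C$. The set of expansive components is $\mathcal E$.

The mean matrix is $\mathbf M(A,B)=\sum_{r\in R_A}p_r\#(B;r)$. Its restriction $\mathbf M_C$ to $C$ is irreducible or is the $1\times1$ zero matrix. The spectral radius $\rho_C$ of $\mathbf M_C$ is the **branching rate** of $C$. It depends only on $p_C$.

**Definition 4**
Let $\Theta\subset\Delta$ be compact, and let $\Theta_0$ be the set of its proper members. Define

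$$\mathcal R_n=\inf_Q\sup_{p\in\Theta_0}E_p\log\frac{p(\omega)}{Q(\omega)}.$$

We allow $Q$ to have mass less than one, since normalizing it only lowers the loss.

**Definition 5**
For $s\in[0,1]^{\mathcal E}$, set $s_C=0$ when $C\notin\mathcal E$. Let $b_C(s)$ be the maximum of $\prod_{i<j}(1+s_{C_i})$ over chains $C_0\to\cdots\to C_j=C$, and put

$$\Psi(s)=\sum_C b_C(s)\bigl(d_C+(d_C-2)s_C\bigr).$$

Then $d^*$ is the maximum of $\Psi$, and $m$ is the dimension of the set of maximizers. Lemma 4 shows that this set is a union of faces of the cube and that (3) holds.

We make two assumptions throughout.

1. Every nonterminal occurs in some finite parse.
2. The interior of $\Theta$ contains a point $p^*$ with $\rho_C(p^*)=1$ for all $C\in\mathcal E$.

By Lemma 1 below, the second holds for $\Theta=\{p:\min_r p_r\ge\epsilon\}$ whenever $\epsilon$ is small enough.

The letters $c$ and $K$ denote positive constants that may change from line to line and do not depend on $n$, $p$, or $\omega$. We write $u\asymp v$ for $cv\le u\le Kv$. For vectors, $|\cdot|$ is the maximum norm. We take $n\ge3$ and put $L=\log n$.

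Besides the Perron-Frobenius theorem, we use the following result (Harris 1963, Chapter II, Theorem 10.1).

**Theorem 1 (Sevast'yanov)**
A multitype branching process with finite means dies out almost surely from every initial type if and only if its mean matrix has spectral radius at most one and there is no communicating class in which every individual almost surely has exactly one child in that class.

**Lemma 1**
(a) A system $p\in\Delta$ is proper if and only if $\rho_C\le1$ for all $C$.

(b) If $C\notin\mathcal E$, then $\rho_C<1$ on $\Delta$.

(c) If $C\in\mathcal E$, then $\rho_C$ is smooth on $\Delta$, takes the value one, and has nowhere vanishing gradient. In particular, $d_C\ge1$.

**Proof**
A lowest node of a finite parse with label in $C$ uses an *exit rule*, that is, a rule producing no symbol of $C$. Since every component has an exit rule, (a) follows from Theorem 1. In (b), the row sums of $\mathbf M_C$ are at most one, and one of them is smaller, so $\rho_C<1$.

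For (c), first give positive probability to exactly those rules of $R_C$ that are not exit rules. Then $\mathbf M_C$ is irreducible, its row sums are at least one, and one is larger, so $\rho_C>1$. Next let each symbol use the root rule of a smallest parse rooted in it. Then $\mathbf M_C$ is nilpotent. Both choices lie in the closure of the convex set $\Delta$, so $\rho_C=1$ somewhere in $\Delta$.

On $\Delta$ the eigenvalue $\rho_C$ is simple, hence smooth. Let $\nu$ and $\mu$ be its positive left and right eigenvectors. Its derivative in a direction $h$ is

$$\frac1{\nu\cdot\mu}\sum_{r\in R_C}\nu_{A(r)}h_r\sum_{B\in C}\#(B;r)\mu_B. \tag{5}$$

If this vanished for all directions within $\Delta$, the inner sum would be constant on each $R_A$, and so equal to $\rho_C\mu_A>0$. But it is zero for an exit rule. □

## 3. Sizes of Samples and Accuracy of Relative Frequencies

We keep track of sizes on a logarithmic scale. Given $y\in\mathbb R^{\mathcal E}$, set $y_C=0$ for $C\notin\mathcal E$, and define recursively

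$$a_{C_0}=L,\qquad a_C=\max_{C'\to C}x_{C'}\quad(C\ne C_0),\qquad x_C=a_C+y_C. \tag{6}$$

These are Lipschitz functions of $y$, uniformly in $n$. Let

$$Y_n=\{y:0\le y_C\le a_C\text{ for all }C\in\mathcal E\}.$$

To each $p\in\Theta_0$ we attach the point $y(p)\in Y_n$ defined recursively by

$$y_C=\min\Bigl(a_C,\ \log\frac1{1-\rho_C(p)}\Bigr),\qquad C\in\mathcal E, \tag{7}$$

and we write $x_C(p)$ for $x_C(y(p))$. The next lemma says that about $e^{x_C(p)}$ nodes of the sample belong to $C$. The two lemmas of this section hold for any compact $\Theta\subset\Delta$.

**Lemma 2**
For all $p\in\Theta_0$, $r\in R_C$, and $t\ge1$,

$$P_p\bigl(t^{-1}\le(1+f_r)e^{-x_C(p)}\le t\bigr)\ge1-Kt^{-c}.$$

The same holds with $f_C$, or $f_A$ for $A\in C$, in place of $f_r$.

**Proof**
Put $g=1-\rho_C$. For $0<\lambda\le1$ and $B\in C$, let $u_B=1-Ee^{-\lambda f_r}$, where $f_r$ is counted in one parse rooted in $B$. A fixed finite parse shows that $1-u_B\ge c$. A fixed chain of rules from $B$ to $B'\in C$ shows that $u_B\ge cu_{B'}$. Hence all $u_B$ are comparable to $|u|$.

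Define $J_B$ by

$$\sum_{r'\in R_B}p_{r'}\prod_{B'\in C}(1-u_{B'})^{\#(B';r')}=1-(\mathbf M_Cu)_B+J_B.$$

If $X$ counts independent events with probabilities $u_i$, then $\prod_i(1-u_i)-1+\sum_iu_i=E(X-1)^+$. Thus $0\le J_B\le K|u|^2$, and if $C$ is expansive, $J_B\ge c|u|^2$ for some $B$. Conditioning on the root rule gives

$$u_B-(\mathbf M_Cu)_B+J_B=\mathbf 1_{B=A(r)}\,p_r(1-e^{-\lambda})\prod_{B'\in C}(1-u_{B'})^{\#(B';r)}.$$

Multiply by the normalized left Perron eigenvector, whose entries are bounded below on $\Theta$, and sum over $B$. This yields $g|u|+|u|^2\asymp\lambda$. For nonexpansive $C$ we have used $g\ge c$. Consequently

$$u_B\asymp\varphi(\lambda):=\min(\lambda/g,\sqrt\lambda).$$

Now count $f_r$ in $z\ge1$ independent parses with roots in $C$. Then

$$1-Kz\varphi(\lambda)\le Ee^{-\lambda f_r}\le e^{-cz\varphi(\lambda)}.$$

Put $F=z\min(z,1/g)$. We have $z\varphi(1/F)=1$, and $\varphi(t\lambda)\ge\sqrt t\,\varphi(\lambda)$ for $t\ge1$. Markov's inequality with $\lambda=1/(tF)$ gives $P(f_r\ge tF)\le Kt^{-1/2}$. With $\lambda=t/F$ and $t\le F$, it gives $P(f_r\le F/t)\le e^{1-c\sqrt t}$. For $t>F$, the bound $1+f_r\ge F/t$ is trivial. Therefore, except with probability $Kt^{-c}$, the number $1+f_r$ is within a factor $t$ of

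$$(1+z)\min(1+z,1/g). \tag{8}$$

This is also true for $z=0$.

Finally, proceed through the components in an order compatible with $\to$. Given the rules used in earlier components, the topmost nodes with labels in $C$ root $z$ independent parses. For $C_0$ we have $z=n$. Otherwise $z$ is a linear combination of earlier counts $f_{r'}$ with fixed positive coefficients, involving exactly the components $C'\to C$. By induction, $1+z$ is within a factor $t$ of $e^{a_C}$, except with probability $Kt^{-c}$. In that case (8) is within a factor $Kt^2$ of $e^{x_C(p)}$. This completes the induction. The statements for $f_A$ and $f_C$ follow by summation. □

**Lemma 3**
For all $p\in\Theta_0$, all $C$, and $t\ge1$,

$$P_p\bigl(|\hat p_C-p_C|>te^{-x_C(p)/2}\bigr)\le Kt^{-c}.$$

**Proof**
Write $x=x_C(p)$. We may assume $t<e^{x/2}$, since otherwise the event is empty. For each $A$, draw an infinite i.i.d. sequence of rules from $R_A$, and generate the sample by using the $j$th entry at the $j$th rewriting of $A$. On $R_A$, the estimate $\hat p$ is the empirical distribution of the first $f_A$ entries.

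By Lemma 2, $f_A\ge e^x/(2t)$ for all $A\in C$, except with probability $Kt^{-c}$. The empirical frequencies of a rule $r$ form a reversed martingale. By Doob's inequality, the probability that one of them with index at least $e^x/(2t)$ differs from $p_r$ by more than $te^{-x/2}$ is at most $2/t$. □

## 4. Redundancy of an Arbitrary Grammar

The systems with $1-\rho_C\approx e^{-y_C}$ occupy a volume of about $e^{-\sum_C y_C}$. A sample locates one of them to within a volume of about $e^{-\sum_C d_Cx_C/2}$. This suggests counting distinguishable systems by

$$Z_n=\int_{Y_n}e^{\Phi(y)}dy,\qquad \Phi(y)=\sum_C\Bigl(\frac{d_C}2x_C-y_C\Bigr).$$

When $\mathcal E$ is empty, the integral is just the value of the integrand. We shall prove that $\mathcal R_n=\log Z_n+O(1)$.

**Lemma 4**
(a) The maximizers of $\Psi$ form a union of faces of $[0,1]^{\mathcal E}$, and (3) holds.

(b) For each $y\in Y_n$, the part of $Y_n$ within distance one of $y$ has volume at least $c$.

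(c) $Z_n\asymp n^{d^*/2}L^m$.

**Proof**
By Lemma 1(c), each factor $d_C+(d_C-2)s_C$ is nonnegative. Each $b_C$ is convex in every single coordinate and does not depend on $s_C$. Hence $\Psi$ is convex in every single coordinate. If such a function attains its maximum in the relative interior of a face, then it is constant on that face, as one sees by moving one coordinate at a time. At the vertex $s=\mathbf 1_U$, the value of $\Psi$ is the sum in (3). This proves (a).

By homogeneity, $Y_n=LY$ and $\Phi(Ly)=L\Phi_1(y)$, where $Y$ and $\Phi_1$ are defined with $L=1$. The recursion $y_C=s_Ca_C$ is a homeomorphism from the cube onto $Y$, under which $a_C=b_C(s)$ and $\Phi_1=\Psi/2$. It maps the open cube into the interior of $Y$, so $Y$ is the closure of its interior. All functions in (6) are piecewise affine. Thus $Y$ is a finite union of full-dimensional simplices on each of which $\Phi_1$ is affine.

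Shrinking a simplex of $LY$ toward a given one of its points proves (b). Suppose the maximum $\phi$ of $\Phi_1$ on a simplex of $Y$ is attained exactly on a face of dimension $j$. In barycentric coordinates, the integral of $e^{L\Phi_1}$ over that simplex is $\asymp e^{L\phi}L^{j-|\mathcal E|}$. Summing, and multiplying by the Jacobian $L^{|\mathcal E|}$, proves (c). □

Our predictors are mixtures over thin layers around the critical systems. Fix a compact set $\Theta'\subset\Delta$ that is a product over components and contains $\Theta$ in its interior. For $y\in Y_n$, put

$$W'_y=\{q\in\Theta':|1-\rho_C(q)|\le3e^{-y_C}\text{ for all }C\in\mathcal E\}.$$

By Lemma 1(c) and compactness, its volume is at most $Ke^{-\sum_Cy_C}$. Let $Q_y(\omega)$ be the average of $q(\omega)$ over $W'_y$. Improper systems are included, so that the layer contains a symmetric neighborhood of a critical $p$. Define

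$$\Xi_p(\omega)=\sum_C\frac{d_C}2\log^+\bigl((1+f_C)e^{-x_C(p)}\bigr).$$

By Lemma 2, $\Xi_p$ has exponential tails under $p$, uniformly in $n$ and $p\in\Theta_0$.

**Lemma 5**
If $p\in\Theta_0$, $y\in Y_n$, and $|y-y(p)|\le1$, then for every sample $\omega$,

$$\log\frac{p(\omega)}{Q_y(\omega)}\le\Phi(y)+\Xi_p(\omega)+K.$$

**Proof**
Let $\mathcal B$ consist of the systems $p+h$ with $|h_C|\le\sigma_C$ for all $C$, where

$$\sigma_C=c_0\min\bigl(e^{-x_C(y)/2},(1+f_C)^{-1/2}\bigr).$$

Since $x_C\ge2y_C$ on $Y_n$, we have $\sigma_C\le c_0e^{-y_C}$. By (7), $0\le1-\rho_C(p)\le e^{1-y_C}$ for $C\in\mathcal E$. Hence for a small enough constant $c_0$, we have $\mathcal B\subset W'_y$, and $|h_r|\le p_r/2$ on $\mathcal B$. Then

$$\log\frac{(p+h)(\omega)}{p(\omega)}\ge\sum_rf_r\Bigl(\frac{h_r}{p_r}-\frac{h_r^2}{p_r^2}\Bigr)\ge\sum_rf_r\frac{h_r}{p_r}-K.$$

The linear term averages to zero over $\mathcal B$. By Jensen's inequality,

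$$\frac{Q_y(\omega)}{p(\omega)}\ge c\,\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}W'_y}\ge c\prod_Ce^{y_C}\sigma_C^{d_C}.$$

Take logarithms and use $|x_C(y)-x_C(p)|\le K$. □

For lower bounds, let a random parameter with prior $\Pi$ determine a system $p\in\Theta_0$, and draw $\omega$ from $p^n$. Let $Q_\Pi$ be the marginal law of $\omega$. Since $D(Q_\Pi\|Q)\ge0$ for every $Q$,

$$\mathcal R_n\ge E\log\frac{p(\omega)}{Q_\Pi(\omega)}. \tag{9}$$

The right side is the mutual information. We bound it by a change of measure familiar from channel coding (Verdú and Han 1994).

**Lemma 6**
Let $Z>0$. Suppose that for each $t\ge1$ there are sets $\mathcal A_t(\omega)$ of parameter values, each of prior mass at most $Kt^K/Z$, such that the parameter lies in $\mathcal A_t(\omega)$ with probability at least $1-Kt^{-c}$. Then there are $K',c'>0$, depending only on $K$ and $c$, such that

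$$P\Bigl(\log\frac{p(\omega)}{Q_\Pi(\omega)}\le\log Z-s\Bigr)\le K'e^{-c's},\qquad s\ge0.$$

**Proof**
On the event in question, $p(\omega)\le Ze^{-s}Q_\Pi(\omega)$. Its probability is therefore at most

$$Kt^{-c}+Ze^{-s}\sum_\omega Q_\Pi(\omega)\Pi(\mathcal A_t(\omega))\le Kt^{-c}+Ke^{-s}t^K.$$

Take $t=e^{s/(K+c)}$. □

**Proposition 1**
For every grammar and every $\Theta$ satisfying the assumptions of Section 2,

$$\mathcal R_n=\frac{d^*}2\log n+m\log\log n+O(1).$$

**Proof**
For the upper bound, take $Q=Z_n^{-1}\int_{Y_n}e^{\Phi(y)}Q_y\,dy$. Given $p$, keep only those $y$ within distance one of $y(p)$. Lemmas 4(b) and 5 give

$$\log\frac{p(\omega)}{Q(\omega)}\le\log Z_n+\Xi_p(\omega)+K.$$

Hence $\mathcal R_n\le\log Z_n+K$.

For the lower bound, Lemma 1(c) allows us to use the functions $1-\rho_C$, $C\in\mathcal E$, as some of the coordinates in a neighborhood of $p^*$ inside $\Theta$. So for a small constant $c_1$, the sets

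$$W_y=\{p\in\Theta:c_1e^{-y_C}\le1-\rho_C(p)\le2c_1e^{-y_C}\text{ for all }C\in\mathcal E\}$$

have volume at least $ce^{-\sum_Cy_C}$ for all $y\in Y_n$. Their members are proper. Induction in (6) and (7) shows that $|x_C(p)-x_C(y)|\le K$ for $p\in W_y$.

Choose $y$ with density $e^{\Phi(y)}/Z_n$, and then choose $p$ uniformly from $W_y$. Let $\mathcal A_t(\omega)$ be the set of pairs $(y,p)$ such that, for all $C$,

$$|x_C(y)-\log(1+f_C)|\le\log t,\qquad|p_C-\hat p_C|\le te^{-x_C(y)/2}.$$

By Lemmas 2 and 3, it contains the true pair with probability at least $1-Kt^{-c}$.

By (6), the first condition confines $y$ to a cube of side $4\log t$. For fixed $y$, the second condition has prior probability at most

$$K\prod_Ce^{y_C}\bigl(te^{-x_C(y)/2}\bigr)^{d_C}=Kt^de^{-\Phi(y)}.$$

Thus $\mathcal A_t(\omega)$ has prior mass at most $Kt^{d+|\mathcal E|}/Z_n$. Lemma 6 and (9) give $\mathcal R_n\ge\log Z_n-K$. Lemma 4(c) finishes the proof. □

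The lower bound used only subcritical systems. Proposition 1 therefore remains true if we admit only PCFGs with finite entropy and finite moments of parse size.

## 5. Values of the Effective Dimension

**Corollary 1**
If $\mathcal E=\{C_0\}$, then

$$\mathcal R_n=O(1)+\begin{cases}\frac12\log n,&d=1,\\ \log n+\log\log n,&d=2,\\ (d-1)\log n,&d\ge3.\end{cases}$$

**Proof**
In this case $\Psi(s)=d+(d-2)s$ for $0\le s\le1$. □

**Corollary 2**
For $d\ge1$, we have $d\le d^*\le2^{d-1}$, and both bounds are attained for every $d$. Moreover, $d^*>d$ if and only if some expansive component, together with the components reachable from it, has at least three free parameters.

**Proof**
The sum in (3) deletes one parameter from each member of $U$ and gives each remaining parameter a weight of at most $2^{|U|}$. It is therefore at most $(d-|U|)2^{|U|}\le2^{d-1}$. The empty set gives $d$, which is the maximum when $\mathcal E$ is empty. The upper bound is attained, with $U=\mathcal E$, by the grammar with start symbol $A_1$ and rules

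$$A_i\to A_iA_i,\quad A_i\to aA_{i+1}\quad(1\le i<d),\qquad A_d\to a,\quad A_d\to b.$$

If there are $j$ parameters at or below $C\in\mathcal E$, then $U=\{C\}$ gives $d+j-2$, which exceeds $d$ when $j\ge3$.

Conversely, suppose $j\le2$ for all $C\in\mathcal E$. Each member of $U$ then has at most one remaining parameter at or below it, and none if another member of $U$ lies below it. So all weights are at most two, and at most $|U|$ of them equal two. The sum is at most $d$. □

**Corollary 3**
Computing $d^*$ from the grammar is NP-hard. It can be done in polynomial time if $d_C\ge2$ for all $C\in\mathcal E$.

**Proof**
Under the stated condition, $\Psi$ is nondecreasing in each coordinate. Hence $U=\mathcal E$ is optimal, and the $\ell_U(C)$ are longest-path values in an acyclic graph.

For hardness, let the sets $X_1,\ldots,X_s$ cover $\{1,\ldots,J\}$. Take the rules

$$S\to aA_1\cdots A_s,\qquad A_i\to A_iA_i,\qquad A_i\to a\prod_{j\in X_i}B_j,$$

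and give each $B_j$ three terminal rules. The sum in (3) is

$$s-|U|+2J+2\Bigl|\bigcup_{i\in U}X_i\Bigr|.$$

It increases when a set covering a new element is added to $U$. Thus $s+4J-d^*$ is the size of a smallest cover, which is NP-hard to compute (Karp 1972). □

## 6. The Constant Term and the Critical Surface

In this section $\mathcal E=\{C_0\}$, $d\ge3$, and $k=d-1$. Write $\rho=\rho_{C_0}$. By Lemma 1, the **critical surface** $\Sigma=\{\theta\in\Delta:\rho(\theta)=1\}$ is smooth and has dimension $k$. We first put a metric on it.

For $\theta\in\Sigma$, the matrix $\mathbf M$ has the simple eigenvalue one. Its left eigenvector $\nu$ is positive. Its right eigenvector $\mu$ is positive on $C_0$ and zero elsewhere. Put

$$v_r=\mu_{A(r)}-\sum_B\#(B;r)\mu_B.$$

Normalize so that $\mu_S=1$ and $\sum_r\nu_{A(r)}\theta_rv_r^2=1$. This is possible because $v_r>0$ for an exit rule of $C_0$. On the space $H=\{h:\sum_{r\in R_A}h_r=0\text{ for all }A\}$, define

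$$\langle h,h'\rangle_\theta=\sum_r\nu_{A(r)}\frac{h_rh'_r}{\theta_r}. \tag{10}$$

The vector $w(\theta)=(\theta_rv_r)$ lies in $H$ and has length one. By (5), the derivative of $\rho$ in direction $h$ is $-\langle w,h\rangle_\theta/(\nu\cdot\mu)$. So $w$ is the unit normal to $\Sigma$, pointing to the subcritical side. Volumes on $\Sigma$ refer to (10), and $V$ is the volume of $\Sigma\cap\Theta$.

Next we define $\varepsilon_k$. Let $P_0$ be the law of $T=1/\xi^2$, where $\xi$ is standard normal. Then $E_0e^{-\beta^2T/2}=e^{-\beta}$ for $\beta\ge0$, and $E_0\log T=\gamma+\log2$. The inverse Gaussian laws are given by

$$dP_\beta=e^{\beta-\beta^2T/2}\,dP_0.$$

They satisfy $E_\beta T=1/\beta$ and $D(P_\beta\|P_0)=\beta/2$. Put $\delta(\beta)=E_0\log T-E_\beta\log T$, which is continuous by dominated convergence. For a compactly supported probability $\Pi$ on $[0,\infty)$, write

$$P_\Pi=\int P_\beta\,d\Pi,\qquad \mathcal I(\Pi)=\int D(P_\beta\|P_\Pi)\,d\Pi.$$

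Finally, set

$$\varepsilon_k=\sup_\Pi\Bigl\{\mathcal I(\Pi)-\frac k2\int\delta\,d\Pi\Bigr\}. \tag{11}$$

The point mass at zero shows that $\varepsilon_k\ge0$.

**Proposition 2**
Suppose $\mathcal E=\{C_0\}$, $d\ge3$, and $\Sigma\cap\partial\Theta$ has volume zero. Then $\varepsilon_k$ is finite, and

$$\mathcal R_n=\frac k2\log\frac{e^\gamma n^2}{\pi e}+\log V+\varepsilon_k+o(1).$$

Moreover, $\varepsilon_k=O(k^{1-k/2})$ as $k\to\infty$.

For $\Theta=\{\min_rp_r\ge\epsilon\}$, the boundary condition holds for all but countably many $\epsilon$, since the boundaries are disjoint. For grammar (2), $v_r=\pm1$ and $\nu=1$, so $V$ tends to $2^{-k/2}\pi^{d/2}/\Gamma(d/2)$ as $\epsilon\to0$.

The proof needs three lemmas. In the first two, $\theta_n\to\theta$ in $\Sigma$, $0\le\beta_n\to\beta<\infty$, and

$$p_n=\theta_n+\beta_nw(\theta_n)/n.$$

These systems are proper for large $n$. The inner product, its norm $\|\cdot\|$, and the vectors $\nu$ and $w$ are taken at $\theta$.

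**Lemma 7**
Let $\Lambda_n(h)=\log\bigl[(\theta_n+h/n)(\omega)/\theta_n(\omega)\bigr]$. Under $p_n$, this random function converges in distribution, locally uniformly on $H$, to

$$\Lambda(h)=\langle h,\,w+\sqrt T\zeta\rangle-\frac T2\|h\|^2.$$

Here $T$ has law $P_\beta$, and $\zeta$ is an independent standard Gaussian vector in $w^\perp$.

**Proof**
Define $T_n=f_S/(n^2\nu_S)$, and define $X_n\in H$ by

$$\langle h,X_n\rangle=\frac1n\sum_r\frac{f_rh_r}{\theta_{n,r}}=\sum_r\frac{f_{A(r)}}{n^2}\;n(\hat p_r-\theta_{n,r})\,\frac{h_r}{\theta_{n,r}},\qquad h\in H.$$

By (4), $\sum_rf_rv_r(\theta_n)=n$. Hence $\langle w(\theta_n),X_n\rangle=1$ for every sample.

Consider sampling under any proper systems $q_n=\theta_n+O(1/n)$. Then $x_C(q_n)=2L+O(1)$ for all $C$. By Lemmas 2 and 3, the quantities $f_A/n^2$, $1/T_n$, and $n(\hat p-\theta_n)$ are tight. Therefore $X_n$ is tight too.

Dividing (4) by $n^2$ shows that the row vector $(f_A/n^2)$, multiplied by $\mathbf I-\mathbf M(\theta)$, tends to zero in probability. Hence $f_A/n^2-\nu_AT_n\to0$ in probability. Taylor's formula now gives, uniformly for bounded $h$,

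$$\Lambda_n(h)=\langle h,X_n\rangle-\frac{T_n}2\|h\|^2+o_P(1). \tag{12}$$

In particular, $q_n(\omega)/\theta_n(\omega)$ is tight under $q_n$, which means that it is uniformly integrable under $\theta_n$.

Let $(w+X,T)$, with $X\in w^\perp$, be a subsequential limit of $(X_n,T_n)$ under $\theta_n$. Take $q_n=\theta_n+(h+\alpha w)/n$ with $h\in w^\perp$ and $\alpha>0$. For large $n$ this system is proper, so its likelihood ratio has mean one. Uniform integrability and (12) give

$$E\exp\Bigl(\langle h,X\rangle-\frac T2(\|h\|^2+\alpha^2)\Bigr)=e^{-\alpha}.$$

This specifies the Laplace transform of $(X,T)$ on an open set, and so determines its law. The identity is satisfied by $T\sim P_0$ and $X=\sqrt T\zeta$. This proves the lemma for sampling under $\theta_n$.

The likelihood ratio of $p_n$ to $\theta_n$ is uniformly integrable and converges, jointly with $(X_n,T_n)$, to $e^{\beta-\beta^2T/2}$. Under $p_n$ the limit law is therefore multiplied by this density, which changes $P_0$ into $P_\beta$. □

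For a compact set $\Sigma'\subset\Sigma$ of volume $V'>0$, and a compactly supported $\Pi$, define

$$Q_n(\omega)=\frac1{V'}\int_{\Sigma'}\int\bigl(\theta'+\beta'w(\theta')/n\bigr)(\omega)\;d\Pi(\beta')\,d\theta'. \tag{13}$$

**Lemma 8**
If $\theta$ is in the relative interior of $\Sigma'$, then under $p_n$,

$$\log\frac{p_n(\omega)}{Q_n(\omega)}-kL\ \longrightarrow\ \log V'+\frac k2\log\frac T{2\pi}-\frac{\|\zeta\|^2}2+\log\frac{dP_\beta}{dP_\Pi}(T)$$

in distribution. With $\kappa=\frac k2\log\frac{e^\gamma}{\pi e}$, the limit has mean

$$\log V'+\kappa+D(P_\beta\|P_\Pi)-\frac k2\delta(\beta). \tag{14}$$

**Proof**
By Skorokhod's representation theorem, we may treat the convergence in Lemma 7 as almost sure. Each $\Lambda_n$ is concave, and $T>0$. Hence for large $n$, $\Lambda_n(h)\le K_1-c_1\|h\|$ on its whole domain, with random constants $K_1,c_1>0$ that do not depend on $n$.

Push the measure $n^k\,d\theta'\,d\Pi(\beta')$ forward by the map

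$$(\theta',\beta')\mapsto n(\theta'-\theta_n)+\beta'w(\theta').$$

Since $\Sigma$ is smooth, the image converges vaguely to the product of Lebesgue measure on $w^\perp$ and $\Pi$ along $w$. It gives mass at most $K(1+s)^k$ to the ball of radius $s$. With the bound on $\Lambda_n$, this justifies passing to the limit:

$$\begin{aligned}
n^kV'\frac{Q_n(\omega)}{\theta_n(\omega)}&\to\int\!\!\int_{w^\perp}e^{\Lambda(h+\beta'w)}\,dh\,d\Pi(\beta')\\
&=\Bigl(\frac{2\pi}T\Bigr)^{k/2}e^{\|\zeta\|^2/2}\,\frac{dP_\Pi}{dP_0}(T).
\end{aligned}$$

Also $p_n(\omega)/\theta_n(\omega)\to(dP_\beta/dP_0)(T)$. This proves the convergence. Formula (14) follows from $E\|\zeta\|^2=k$ and the value of $E_0\log T$. □

The last lemma is the usual optimality condition for channel capacity (Gallager 1968), with a cost term.

**Lemma 9**
For each $b>0$, there is a probability $\Pi$ on $[0,b]$ such that

$$D(P_\beta\|P_\Pi)-\frac k2\delta(\beta)\le\varepsilon_k\qquad\text{for all }\beta\in[0,b].$$

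**Proof**
We have $\mathcal I(\Pi)=\int(\beta/2)\,d\Pi-D(P_\Pi\|P_0)$. Since divergence is weakly lower semicontinuous, the functional in (11) attains its maximum $F\le\varepsilon_k$ over probabilities on $[0,b]$, say at $\Pi$.

Let $\Pi_t$ be $(1-t)\Pi$ plus a mass $t$ at $\beta$. Then

$$\mathcal I(\Pi_t)\ge(1-t)\mathcal I(\Pi)+tD(P_\beta\|P_{\Pi_t}).$$

Maximality gives $D(P_\beta\|P_{\Pi_t})-\frac k2\delta(\beta)\le F$. Let $t\to0$ and use lower semicontinuity again. □

**Proof of Proposition 2**
*Lower bound.* Choose a compact set $\Sigma'\subset\Sigma\cap\operatorname{int}\Theta$ whose relative boundary has volume zero and whose volume $V'$ is close to $V$. Choose any compactly supported $\Pi$. For large $n$, the prior in (13) is carried by $\Theta_0$.

Under the joint law of the parameter and the sample, Lemma 8 shows that $\log(p(\omega)/Q_n(\omega))-kL$ converges in distribution. The sets $\{p:|p-\hat p|\le t/n\}$ have prior mass at most $Kt^k/n^k$ for $t\ge1$. So Lemmas 3 and 6, with $Z=n^k$, show that the negative parts of these variables are uniformly integrable. By Fatou's lemma, (9), and (14),

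$$\liminf_n(\mathcal R_n-kL)\ge\log V'+\kappa+\mathcal I(\Pi)-\frac k2\int\delta\,d\Pi.$$

Taking suprema gives the lower bound $\log V+\kappa+\varepsilon_k$. Comparison with Corollary 1 shows that $\varepsilon_k<\infty$. Because of grammar (2), this applies to every $k\ge2$.

*Upper bound.* Following an idea of Xie and Barron (1997), we add to the main mixture a small multiple of an auxiliary one. Let

$$Q'=\frac14\int_0^Le^{-(L-y)/4}Q_y\,dy.$$

For $p\in\Theta_0$, put $j(p)=L-y(p)=\log^+\bigl(n(1-\rho(p))\bigr)$. Then $\Phi(y(p))=kL-(d/2-1)j(p)$. Since $d\ge3$, Lemma 5 gives

$$\log\frac{p(\omega)}{Q'(\omega)}\le kL-\frac{j(p)}4+\Xi_p(\omega)+K. \tag{15}$$

Fix $0<\eta<1$. By (15), there is a constant $B$ such that every $Q\ge\eta Q'$ satisfies

$$D(p^n\|Q)\le kL+\log V+\kappa\qquad\text{whenever }n(1-\rho(p))>B.$$

Put $b=B\max_{\Sigma\cap\Theta}(\nu\cdot\mu)$, and take $\Pi$ from Lemma 9. Let $\Sigma'$ be a compact neighborhood of $\Sigma\cap\Theta$ in $\Sigma$ with $V'\le V+\eta$. Use the predictor $Q=(1-\eta)Q_n+\eta Q'$.

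It remains to consider sequences $p_n\in\Theta_0$ with $n(1-\rho(p_n))\le B$. Every subsequence has a further subsequence converging to some $\theta\in\Sigma\cap\Theta$. Along it, the inverse function theorem gives $p_n=\theta_n+\beta_nw(\theta_n)/n$, with $\theta_n\to\theta$ in $\Sigma$ and

$$\beta_n=(\nu\cdot\mu+o(1))\,n(1-\rho(p_n)).$$

We may therefore assume that $\beta_n\to\beta\in[0,b]$.

By (15), the positive parts of $\log(p_n(\omega)/Q(\omega))-kL$ are uniformly integrable. Since $Q\ge(1-\eta)Q_n$, Lemmas 8 and 9 and Fatou's lemma give

$$\limsup_n\bigl(D(p_n^n\|Q)-kL\bigr)\le\log\frac{V+\eta}{1-\eta}+\kappa+\varepsilon_k.$$

The sequence was arbitrary, so the same bound holds for $\limsup_n(\mathcal R_n-kL)$. Now let $\eta\to0$.

*The size of $\varepsilon_k$.* From $\log T=\int_0^\infty(e^{-\lambda}-e^{-\lambda T})\,d\lambda/\lambda$, we get

$$\delta(\beta)=\int_0^\infty\Bigl(e^{\beta-\sqrt{\beta^2+2\lambda}}-e^{-\sqrt{2\lambda}}\Bigr)\frac{d\lambda}\lambda.$$

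The integrand is nonnegative. Restricting to $1/2\le\lambda\le1$ shows that $\delta(\beta)\ge c\beta$ for $\beta\le1$, with an absolute constant $c$. Jensen's inequality gives $\delta(\beta)\ge\gamma+\log2+\log\beta\ge1+\log\beta$. So for large $k$, we have $k\delta(\beta)\ge\beta$ on $[0,k]$, and $\delta(\beta)\ge\log k$ for $\beta>k$.

Let $\Pi$ be supported on $[0,b]$, and let $\Pi_2$ be the measure given by Lemma 9 for this $b$ and $k=2$. Put $\eta=e^{\varepsilon_2}k^{1-k/2}$, which is less than one for large $k$, and let $P=(1-\eta)P_0+\eta P_{\Pi_2}$. For $\beta\le k$,

$$D(P_\beta\|P)-\frac k2\delta(\beta)\le\frac\beta2-\frac k2\delta(\beta)-\log(1-\eta)\le-\log(1-\eta).$$

For $k<\beta\le b$, the left side is at most $\varepsilon_2-\log\eta-(k/2-1)\log k=0$. Since $\mathcal I(\Pi)\le\int D(P_\beta\|P)\,d\Pi$, we conclude that $\varepsilon_k\le-\log(1-\eta)=O(k^{1-k/2})$. □

**Corollary 4**
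Under the conditions of Proposition 2, normalized volume on $\Sigma\cap\Theta$ is a prior whose mutual information with the sample is at least $\mathcal R_n-\varepsilon_k-o(1)$. Conversely, if priors on $\Theta_0$ have mutual information $\mathcal R_n-O(1)$, then under these priors,

$$E\log^+\bigl(n(1-\rho)\bigr)=O(1).$$

**Proof**
For the first statement, repeat the lower bound with $\Sigma'=\Sigma\cap\Theta$ and $\Pi$ the point mass at zero. For the second, the mutual information is at most the prior mean of $D(p^n\|Q')$. By (15), this is at most $kL+K-Ej(p)/4$. □
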